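# Uniform asymptotic normality of the nearest neighbor density estimator for functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Llop, Forzani and Fraiman proved that a nearest neighbor estimator of the marginal density, computed from $n$ independent first-order stationary curves, is $\sqrt n$-asymptotically normal at a fixed point. We determine when this holds uniformly on the compact subsets of an interval where the density is continuous and positive. The estimator is centered at its population version or, under undersmoothing, at the density. If the number of neighbors $k_n=o(n)$ is at least of order $\sqrt n\log n$, the uniform rate is $\sqrt n$ if and only if an explicit Gaussian process is locally Lipschitz, and the uniform central limit theorem holds if and only if that process is continuously differentiable. The order $\sqrt n\log n$ cannot be lowered. When the local time has locally bounded moments of order $p>2$, we find the exact smaller threshold. We also obtain confidence bands and an integral test for Gaussian curves.

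*Key words:* Functional data, Local time, Nearest neighbors, Functional central limit theorem.

## 1. Introduction.

A curve recorded in continuous time visits a whole range of levels. For this reason a sample of curves can determine a marginal density much more accurately than a sample of numbers. We consider independent copies $X_1,\dots,X_n$ of
$$X(t)=\mu+e(t),\qquad t\in T,$$
where $\mu$ is constant and all the $X(t)$ have the same unknown density $f$.

Parametric rates in continuous time go back to Castellana and Leadbetter [3], who observe one trajectory on a growing interval. In that setting Bosq [1] obtained uniform rates with logarithmic factors, and Bosq and Davydov [2] studied the local time estimator. Labrador [9, 10] introduced an occupation time version of the nearest neighbor estimator and gave strong uniform rates.

Llop, Forzani and Fraiman [12] adapted this estimator to independent curves. Their Theorem 3 states that $\sqrt n(\hat f_n(x)-f(x))$ is asymptotically normal for each fixed $x$. It assumes a local time, two bounded derivatives of $f$, a condition on the bivariate densities, and $\sqrt n\ll k_n\ll n^{3/4}$.

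Inference on the shape of $f$ requires a limit theorem in the supremum norm. For the local time estimator of an ergodic diffusion, such a theorem was proved by Kutoyants [8]. Van der Vaart and van Zanten [18] gave necessary and sufficient conditions, and theirs is the closest result to ours. It relies on the martingale structure of one-dimensional diffusions.

We give necessary and sufficient conditions for the estimator of [12], on compact subsets of an interval where $f$ is continuous and positive. We assume no Markov property, local time or bivariate density. For $k_n=o(n)$ at least of order $\sqrt n\log n$, and apart from the bias, the answer depends only on the two-dimensional laws of $X$. Below that order these conditions remain necessary but are no longer sufficient.

Several ideas are borrowed. Radulović and Wegkamp [17], Mendelson and Zinn [16] and Giné and Nickl [6] showed that smoothing or truncation can make continuity of the Gaussian limit sufficient for a central limit theorem. Our maximal inequality follows the Gaussian randomization and comparison method of Giné and Zinn [7]. Our contribution is the characterization for this estimator, the converse for every $k_n\to\infty$ with $k_n=o(n)$, and the exact thresholds.

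Section 2 contains the characterization and Section 3 the thresholds. Section 4 gives confidence bands and Section 5 treats Gaussian curves. The proofs are collected in the Appendix.

## 2. Estimating the density function uniformly.

Let $T$ be a bounded interval and $X$ a measurable process on $T$. Define its normalized occupation measure and the mean of this measure by
$$\xi(A)=\frac1{|T|}\int_T\mathbb I_A(X(t))\,dt,\qquad F(A)=E\xi(A)=\int_Af .$$
Let $\xi_i$ correspond to $X_i$, and put $\bar\xi_n=n^{-1}\sum_i\xi_i$, $I(x,r)=[x-r,x+r]$ and $q_n=k_n/(n|T|)$. The estimator of [12] is
$$\hat f_n(x)=\frac{q_n}{2H_n(x)},\qquad H_n(x)=\inf\{r\ge0:\bar\xi_n(I(x,r))\ge q_n\}.$$
Replacing $\bar\xi_n$ by $F$ defines the population versions $h_n$ and $f_n=q_n/(2h_n)$. We study
$$Z_n=\sqrt n\,(\hat f_n-f_n).$$

We use the following assumptions.

**H1** The $X_i$ are independent copies of $X$, every $X(t)$ has density $f$, and $f$ is continuous and positive on an open interval $U$.

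**H2** $k_n\to\infty$ and $k_n/n\to0$.

Throughout, $n$ is so large that $1/n<q_n<1$. The functions $H_n$ and $h_n$ are 1-Lipschitz. Since $F$ has no atoms, almost surely no two $\xi_i$ share an atom, so $H_n>0$. Hence $Z_n$ belongs to $C(U)$, which we equip with uniform convergence on compact sets. The letter $K$ denotes a compact interval in $U$, and $\|\cdot\|_K$ is the supremum norm on $K$.

### 2.1. Uniform rate and asymptotic distribution.

Let $B$ be the centered Gaussian process with
$$EB(x)B(y)=\frac1{|T|^2}\int_T\int_T\operatorname{cov}\big(\mathbb I_{\{X(s)\le x\}},\mathbb I_{\{X(t)\le y\}}\big)\,ds\,dt .$$
This is the covariance of $x\mapsto\xi((-\infty,x])$. So $B$ always exists and is continuous in probability. Consider two properties.

**(L)** $B$ has a version with locally Lipschitz paths on $U$.

**(D)** $B$ has a version with continuously differentiable paths on $U$. In this case we write $G=B'$.

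**Theorem 1. Uniform parametric rate.** *Assume H1 and H2. If $\|Z_n\|_K=O_P(1)$ for every $K$, then (L) holds. The converse is true if*
$$\liminf_{n\to\infty}\frac{k_n}{\sqrt n\log n}>0.\tag{1}$$

**Theorem 2. Uniform asymptotic normality.** *Assume H1 and H2. If $\{Z_n\}$ is tight in $C(U)$, then (D) holds and $Z_n\to G$ in distribution in $C(U)$. Conversely, (D) and (1) imply that $Z_n\to G$ in distribution in $C(U)$.*

**Remark 1.** The value $f_n(x)$ is the average of $f$ over $I(x,h_n(x))$, and $\|h_n\|_K=O(q_n)$. Therefore $\sqrt n\|f_n-f\|_K\to0$ under the following assumption.

**H3** For some $\beta\in(1/2,2]$, $f$ is locally $\beta$-Hölder on $U$ and $k_n=o(n^{1-1/(2\beta)})$. For $\beta>1$ this means that $f'$ is locally $(\beta-1)$-Hölder.

Under H3 we may replace $Z_n$ by $\sqrt n(\hat f_n-f)$. The bias assumptions of [12, Theorem 3] give H3 with $\beta=2$.

**Remark 2.** Suppose that $(X(s),X(t))$ has a density $f_{st}$ for almost all $(s,t)$, and that
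$$\Gamma(x,y)=\frac1{|T|^2}\int_T\int_T\big(f_{st}(x,y)-f(x)f(y)\big)\,ds\,dt$$
is finite and continuous on $U^2$. Then $\operatorname{cov}(\xi(I),\xi(J))=\int_I\int_J\Gamma$ for compact intervals $I,J\subset U$. So $\Gamma$ is a covariance, and (D) says exactly that the centered Gaussian process with this covariance has a continuous version. By Kolmogorov's criterion, local Hölder continuity of $\Gamma$ is enough. Hypothesis H5 of [12] concerns the diagonal of the same kernel.

## 3. The number of neighbors.

For $p\ge2$ we introduce a moment condition.

**(M$_p$)** For every $K$, $\ \sup_I E\big(\xi(I)/|I|\big)^p<\infty$, the supremum being over intervals $I\subset K$.

By Jensen's inequality, (M$_p$) holds if $X$ has a local time with locally bounded $p$-th moments. We show in the Appendix that (L) implies (M$_2$), and that (M$_2$) implies the existence of a local time on $U$. Thus the local time assumed in [12] is forced, on $U$, by a uniform parametric rate.

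The largest contribution of a single curve to $Z_n$ is measured by
$$J_n(K)=\frac1{q_n\sqrt n}\max_{i\le n}\sup_{x\in K}\xi_i(I(x,q_n)).$$

**Theorem 3. Any number of neighbors.** *Assume H1, H2 and (M$_p$) for some $p>2$. Then $Z_n$ converges in distribution in $C(U)$ if and only if (D) holds and*
$$J_n(K)\to0\quad\text{in probability, for every }K.\tag{2}$$
*The limit is $G$.*

Define condition **(C$_p$)** on $\{k_n\}$ by the following table.

| Moment order | Condition (C$_p$) |
|---|---|
| $p=2$ | $\liminf k_n/(\sqrt n\log n)>0$ |
| $2<p<3$ | $k_n/\sqrt n\to\infty$ |
| $p\ge3$ | $\liminf k_n/n^{2-p/2}>0$ |

**Theorem 4. Exact thresholds.** *Let $p\ge2$ and let $\{k_n\}$ satisfy H2.*

*(a) If (C$_p$) holds, then $Z_n\to G$ in distribution in $C(U)$ for every process satisfying H1, (D) and (M$_p$).*

*(b) If (C$_p$) fails, there is a process satisfying H1, (D) and (M$_p$) for which $\{Z_n\}$ is not tight. It is strictly stationary, has continuous paths and a local time, and its marginal law is uniform on $U=(0,1)$. For $p=2$ it can be chosen so that $\|Z_n\|_{[1/4,3/4]}\to\infty$ in probability along a subsequence.*

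**Remark 3.** By (b), condition (1) cannot be weakened in Theorem 1 or in Theorem 2. The restriction $k_n/\sqrt n\to\infty$ of [12] is the exact one for uniform convergence when $2<p<3$. It is too weak for $p=2$ and stronger than needed for $p\ge3$. For $p\ge4$, (C$_p$) follows from H2.

## 4. Confidence bands for the density.

The law of $G$ can be estimated by the multiplier method (see [19], and [4] for its use with density estimators). Let $\varepsilon_i$ be independent symmetric signs, independent of the data, and put
$$Z_n^*(x)=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\left(\frac{\xi_i(I(x,H_n(x)))}{2H_n(x)}-\hat f_n(x)\right).$$
For $0<\alpha<1$, let $c_n$ be the $(1-\alpha)$-quantile of $\|Z_n^*\|_K$ given the data.

**Theorem 5. Confidence bands.** *Assume H1–H3, (D), and (M$_p$) and (C$_p$) for some $p\ge2$. Suppose that $G$ is not almost surely zero on $K$. Then $c_n$ converges in probability to a finite constant, and*
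$$P\big(|\hat f_n(x)-f(x)|\le c_n/\sqrt n\ \text{ for all }x\in K\big)\to1-\alpha .$$

## 5. Gaussian curves and examples.

Let $X$ be a measurable Gaussian process with $X(t)\sim N(0,1)$ and correlation $\rho(s,t)$, and let $U=\mathbb R$. For $u>0$ define $\psi(u)\in(0,\infty]$ by
$$\psi(u)^2=\frac1{|T|^2}\int_T\int_T\frac{u^2}{\sqrt{1-\rho(s,t)}\,\big(1-\rho(s,t)+u^2\big)}\,ds\,dt .$$

**Theorem 6. An integral test.** *For such a process, (D) holds if and only if*
$$\int_0^{1/2}\frac{\psi(u)}{u\sqrt{\log(1/u)}}\,du<\infty.\tag{3}$$
*Hence, under H2 and (1), $Z_n$ converges in distribution in $C(\mathbb R)$ if and only if (3) holds.*

**Example 1.** Suppose that $1-\rho(s,t)\ge c|t-s|^{2H}$ with $0<H<1$. For $0<\epsilon<1$, the integrand defining $\psi^2$ is at most $u^{2\epsilon}(1-\rho)^{-1/2-\epsilon}$. So $\psi(u)=O(u^\epsilon)$ for small $\epsilon$, and (3) holds. This covers the Ornstein–Uhlenbeck process and the normalized Wiener process $w(t)/\sqrt t$ on $(0,1]$.

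**Example 2.** Let $T=[0,1]$ and $1-\rho(s,t)\asymp|t-s|^2\log^{2\gamma}(e/|t-s|)$ with $\gamma>1$. A spectral density proportional to $(e+|\lambda|)^{-3}\log^{2\gamma-1}(e+|\lambda|)$ gives such a process. Then
$$\psi(u)^2\asymp\log^{1-\gamma}(1/u)\qquad(u\to0).$$
For the upper bound, split the integral at $|t-s|=u$. For the lower bound, keep only $|t-s|\le u^2$. Thus (3) holds if and only if $\gamma>2$.

For every $\gamma>1$ the paths are continuous, a local time exists, and $\Gamma$ is continuous. Also $\Gamma(x,x)>0$: in Mehler's expansion all the integrated terms are nonnegative, and those of orders 2 and 4 never vanish together. So, for $1<\gamma\le2$, the pointwise theorem of [12] applies at every $x$, while no sequence satisfying H2 makes $\{Z_n\}$ tight.

## 6. Conclusions.

Under H1, H2 and (1), the uniform parametric rate and the uniform central limit theorem are equivalent, respectively, to local Lipschitz continuity and continuous differentiability of $B$. For each moment order $p\ge2$, (C$_p$) is the exact condition on $k_n$ under which (D) guarantees the uniform theorem. Pointwise normality can hold when the uniform theorem is false, as Example 2 shows. All results concern fully observed curves with constant mean, and compact subsets of $U$.

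## Appendix A.

The positive constants $c,C$ do not depend on $n$ and may change from line to line. We use two Gaussian facts [11].

* *Fernique's theorem:* if a countable centered Gaussian family is almost surely bounded, its supremum has moments of all orders.
* *The Sudakov–Fernique inequality:* if the increments of one centered Gaussian vector have variances no larger than those of another, its expected maximum is no larger.

By Fernique's theorem, (L) gives $\operatorname{var}\xi(I)\le C|I|^2$ for $I\subset K$, and hence (M$_2$). Under (M$_p$), the ratios $\xi(J)/|J|$ along the dyadic partitions of $K$ form an $L^p$-bounded martingale on $\Omega\times K$. Its limit $\ell$ is almost surely a density of $\xi$ on $K$, and
$$E\int_K\ell^p<\infty.\tag{A.1}$$
In particular, under (M$_p$), $\xi$ has no atoms in $U$.

Given $K$, fix a compact interval $K'\subset U$ containing $K$ in its interior. Choose $0<a<b$ with $2a\max_{K'}f<1<2b\min_{K'}f$, and put
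$$S_n=K\times[aq_n,bq_n],\qquad s_n(x)=(x,H_n(x)),\qquad A_n=\{s_n(x)\in S_n\ \text{for all }x\in K\}.$$
For large $n$ we have $I(s)\subset K'$ for $s\in S_n$, and $aq_n\le h_n\le bq_n$ on $K$. Also $\|f_n-f\|_K\to0$.

On $A_n$ we have $q_n-F(I(s_n(x)))=2(h_n(x)-H_n(x))\tilde f$, where $\tilde f$ is an average of values of $f$ on $I(x,bq_n)$. Since $Z_n=\sqrt nf_n(h_n-H_n)/H_n$, it follows that
$$\sqrt n\,\frac{q_n-F(I(s_n(x)))}{2H_n(x)}=(1+o(1))Z_n(x)\quad\text{on }A_n.\tag{A.2}$$
Here $o(1)$ is bounded, uniformly in $x\in K$, by a deterministic null sequence.

We need three lemmas. The first is a mean value inequality for $B_n(x)=\sqrt n(\bar\xi_n-F)((-\infty,x])$. It allows $\xi$ to have atoms.

**Lemma 7.** *Assume H1 and H2. If $K=[u,v]$ and $\|Z_n\|_K=O_P(1)$, then*
$$\min_KZ_n-o_P(1)\le\frac{B_n(v)-B_n(u)}{v-u}\le\max_KZ_n+o_P(1).$$

PROOF OF LEMMA 7. Let $t_i$ be independent uniform times in $T$, independent of the curves. The $X_i(t_i)$ are iid with law $F$, and $B_n$ is the conditional expectation of their empirical process given the curves. Donsker's theorem, the uniform integrability given by the Dvoretzky–Kiefer–Wolfowitz inequality, and Jensen's inequality yield
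$$E\sup_{|x-y|\le4bq_n}|B_n(x)-B_n(y)|\to0.\tag{A.3}$$

Since $\|\hat f_n-f\|_K\to0$ in probability, $P(A_n)\to1$. We work on $A_n$ and tile $K$ by nearest neighbor intervals. Let $\eta=n^{-2}$ or $\eta=-n^{-2}$, so that $|\eta|=o(q_n)$. Put $y_0=u$. As long as $y_{j-1}\le v-3bq_n$, the intermediate value theorem gives $x_j\in[y_{j-1},v]$ with
$$x_j-H_n(x_j)=y_{j-1}+\eta.$$
Set $y_j=x_j+H_n(x_j)$ and $I_j=[y_{j-1}+\eta,y_j]$.

Each step $y_j-y_{j-1}$ lies in $[aq_n,3bq_n]$. So the construction stops after $m=O(n)$ steps, with $v-3bq_n<y_m\le v$, and
$$\sum_j|I_j|=v-u+o(1),\qquad F((u,y_m])=\sum_jF(I_j)+O(1/n).$$
By (A.2),
$$\sqrt n\big(mq_n-F((u,y_m])\big)=\sum_j|I_j|Z_n(x_j)+o_P(1).$$

By the definition of $H_n$, each $I_j$ has $\bar\xi_n$-mass at least $q_n$, and its interior has mass at most $q_n$. For $\eta>0$ the $I_j$ are disjoint subsets of $(u,y_m]$, so $\bar\xi_n((u,y_m])\ge mq_n$. For $\eta<0$ their interiors cover $(u,y_m)$, so $\bar\xi_n((u,y_m))\le mq_n$. Together with (A.3), these give the lower and the upper bound respectively. ∎

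For a function $g$ of $\xi$, write
$$\mathbb G_ng=n^{-1/2}\sum_i(g(\xi_i)-Eg),\qquad \mathbb G_n^*g=n^{-1/2}\sum_i\varepsilon_ig(\xi_i).$$

**Lemma 8.** *Let $g_1,\dots,g_N$ be square integrable, and let $(W_j)$ be centered Gaussian with $EW_jW_l=Eg_jg_l$. For $M>0$ put $\tau(y)=\max(-M,\min(y,M))$. There is an absolute constant $C$ such that, for every $\theta>0$,*
$$E\max_j|\mathbb G_n\tau(g_j)|+E\max_j|\mathbb G_n^*\tau(g_j)|\le C\left(e^{\theta/2}E\max_j|W_j|+\frac{M\log(2N+1)}{\sqrt{n\theta}}\right).$$

PROOF OF LEMMA 8. Add $0$ and the $-g_j$ to the family, and likewise for the $W_j$. There are now $N'=2N+1$ elements. By symmetrization and the comparison of Rademacher and Gaussian averages [11], it suffices to bound
$$E\max_jn^{-1/2}\sum_i\zeta_i\tau(g_j(\xi_i)),$$
where the $\zeta_i$ are independent standard normal variables.

Let $V_{jl}=(\tau(g_j)-\tau(g_l))^2/(4M^2)\in[0,1]$. By convexity,
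$$Ee^{\theta V_{jl}}\le1+(e^\theta-1)EV_{jl}\le\exp(\theta e^\theta EV_{jl}).$$
Define $\eta\ge0$ by
$$\eta^2=4M^2\max_{j,l}\Big(\frac1n\sum_iV_{jl}(\xi_i)-e^\theta EV_{jl}\Big),$$
where $j=l$ is allowed. Then $E\exp(n\theta\eta^2/(4M^2))\le N'^2$, and hence $E\eta^2\le8M^2\log N'/(n\theta)$.

Since $\tau$ is a contraction,
$$\frac1n\sum_i\big(\tau(g_j(\xi_i))-\tau(g_l(\xi_i))\big)^2\le e^\theta E(W_j-W_l)^2+\eta^2 .$$
Given the data, apply the Sudakov–Fernique inequality with the comparison vector $e^{\theta/2}W_j+\eta\zeta_j'$, where the $\zeta'_j$ are new independent standard normal variables. The conditional expected maximum is at most $e^{\theta/2}E\max_j|W_j|+\eta\sqrt{2\log N'}$. Taking expectations ends the proof. ∎

For $s=(x,r)\in S_n$ put $Y_s=\xi(I(s))/(2r)$. We truncate at $M_n=c_0\sqrt n/\log n$ and distinguish two cases.

*Case I:* (1) holds. We take $c_0$ so large that $Y_s\le1/(2aq_n)\le M_n$ for large $n$.

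*Case II:* (M$_p$) holds with $p>2$. We take $c_0=1$.

Define
$$D_n(s)=\mathbb G_n(Y_s\wedge M_n),\qquad D_n^*(s)=\mathbb G_n^*(Y_s\wedge M_n),\qquad R_n(s)=\frac1{\sqrt n}\sum_i(Y_s(\xi_i)-M_n)_+ .$$
In Case I, $R_n=0$.

**Lemma 9.** *Assume H1, H2, (L), and Case I or II. Then, with suprema over $S_n$:*

*(i) $\sup|\mathbb G_nY_s-D_n(s)-R_n(s)|\to0$ and $\sup|D_n|=O_P(1)$.*

*(ii) $\sup R_n\le CJ_n(K')+o_P(1)$.*

*(iii) If (D) holds, then for every $\epsilon>0$,*
$$\lim_{\delta\to0}\limsup_nP\Big(\sup_{|x-x'|\le\delta;\ r,r'}|D_n(x,r)-D_n(x',r')|>\epsilon\Big)=0,$$
*and the same holds for $D_n^*$.*

PROOF OF LEMMA 9. *Discretization.* Take a net $S_n'\subset S_n$ of $O(n^8)$ points such that each $s\in S_n$ is within $n^{-4}$, in both coordinates, of some $\tilde s\in S_n'$. Partition $K'$ into intervals $J$ with lengths between $n^{-4}$ and $2n^{-4}$. The symmetric difference of $I(s)$ and $I(\tilde s)$ meets a bounded number of them. Since $q_n>1/n$,
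$$\sup_s|Y_s-Y_{\tilde s}|\le Cn\max_J\xi(J)+Cn^{-2}.$$
By (M$_2$), $E\max_J\xi(J)\le(\sum_JE\xi(J)^2)^{1/2}\le Cn^{-2}$. Thus $\sqrt n\,E\sup_s|Y_s-Y_{\tilde s}|\to0$. Replacing $s$ by $\tilde s$ therefore changes $D_n$, $D_n^*$ and $R_n$ by $o_P(1)$, uniformly in $s$.

*Large values.* In Case II, uniformly in $s$,
$$|\mathbb G_nY_s-D_n(s)-R_n(s)|=\sqrt nE(Y_s-M_n)_+\le C\sqrt nM_n^{1-p}\to0 .$$
Also $nP(Y_s>M_n)\le n^{-\kappa}$ for large $n$, where $\kappa=(p-2)/4$. Fix an integer $m>8/\kappa$. By the union bound, with probability $1-O(n^{8-m\kappa})$,
$$\#\{i:Y_s(\xi_i)>M_n\}<m\quad\text{for all }s\in S_n'.\tag{A.4}$$
On this event $\max_{S_n'}R_n\le mn^{-1/2}\max_i\sup_sY_s(\xi_i)\le CJ_n(K')$. This proves (ii) and the first part of (i). Both are trivial in Case I.

*Boundedness.* Let $\zeta$ be standard normal and independent of $B$, and put
$$W_s=\frac{B(x+r)-B(x-r)}{2r}+\zeta EY_s .$$
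Then $EW_sW_{s'}=EY_sY_{s'}$. By (L) and Fernique's theorem, $E\sup_s|W_s|\le C$. Apply Lemma 8 to $\{Y_s:s\in S_n'\}$ with $M=M_n$ and $\theta=1$. Since $M_n\log n/\sqrt n=c_0$, this gives the second part of (i).

*Equicontinuity.* Under (D), $W_s$ is the average over $I(s)$ of the continuous process $G+\zeta f$. Let $\omega$ be the modulus of continuity of this process on $K'$. By Fernique's theorem and dominated convergence, $E\omega(\delta)\to0$ as $\delta\to0$.

Apply Lemma 8 to the $O(n^{16})$ differences $Y_s-Y_{s'}$ with $s,s'\in S_n'$ and $|x-x'|\le2\delta$. We obtain
$$\limsup_nE\max|\mathbb G_n\tau(Y_s-Y_{s'})|\le C\big(e^{\theta/2}E\omega(3\delta)+\theta^{-1/2}\big),$$
and the same for $\mathbb G_n^*$. The right side vanishes if we let first $\delta\to0$ and then $\theta\to\infty$.

It remains to compare $\tau(Y_s-Y_{s'})$ with $Y_s\wedge M_n-Y_{s'}\wedge M_n$. They coincide in Case I. In Case II they differ by at most $2M_n\mathbb I_{\{Y_s\vee Y_{s'}>M_n\}}$. On the event (A.4), their images under $\mathbb G_n$ or $\mathbb G_n^*$ therefore differ by at most $4M_n(m+1)/\sqrt n\to0$. This proves (iii). ∎

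PROOF OF THEOREMS 1 AND 2. *Necessity.* The finite-dimensional laws of $B_n$ converge to those of $B$. Suppose that $\|Z_n\|_K=O_P(1)$. For finitely many rational pairs $u_j<v_j$ in $K$, Lemma 7 gives
$$P\Big(\max_j\frac{|B(v_j)-B(u_j)|}{v_j-u_j}>z+1\Big)\le\limsup_nP(\|Z_n\|_K>z).$$
Exhaust the rational pairs and let $z\to\infty$. We find that $B$ is almost surely Lipschitz on $K\cap\mathbb Q$. If this holds for every $K$, continuity in probability gives (L).

Now suppose that $\{Z_n\}$ is tight. Then so is the sequence of pairs $(Z_n,(B_n(u))_{u\in U\cap\mathbb Q})$. By Lemma 7, any subsequential limit $(Z,B)$ satisfies, almost surely,
$$\min_{[u,v]}Z\le\frac{B(v)-B(u)}{v-u}\le\max_{[u,v]}Z\quad\text{for all rational }u<v\text{ in }U.$$
Riemann sums give $B(v)-B(u)=\int_u^vZ$. So (D) holds and every subsequential limit of $Z_n$ has the law of $G$.

*Sufficiency.* Under the assumptions of Lemma 9, $\bar\xi_n$ has no atoms in $U$. So $\bar\xi_n(I(s_n(x)))=q_n$ on $A_n$, and the left side of (A.2) is $\mathbb G_nY_s$ evaluated at $s=s_n(x)$. Hence, on $A_n$ and uniformly in $x\in K$,
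$$(1+o(1))Z_n(x)=D_n(s_n(x))+R_n(s_n(x))+o(1).\tag{A.5}$$

Suppose also that $\sup R_n=o_P(1)$, which is automatic under (1). Then $\sup_s|\mathbb G_nY_s|=O_P(1)$. By the choice of $a$ and $b$, with probability tending to one,
$$\bar\xi_n(I(x,aq_n))<q_n<\bar\xi_n(I(x,bq_n))\quad\text{for all }x\in K.$$
Thus $P(A_n)\to1$, and (A.5) gives $\|Z_n\|_K=O_P(1)$ and $\|Z_n-D_n(s_n(\cdot))\|_K=o_P(1)$. This completes Theorem 1.

Under (D), Lemma 9(iii) shows that $Z_n$ is also asymptotically equicontinuous on every $K$. So it is tight, and the necessity part identifies the limit. ∎

PROOF OF THEOREM 3. We are in Case II. If (D) and (2) hold, Lemma 9(ii) gives $\sup R_n=o_P(1)$, and the preceding argument applies.

Conversely, suppose that $Z_n$ converges. Then (D) holds by Theorem 2, and $P(A_n)\to1$. By (A.5) and Lemma 9(iii), $x\mapsto R_n(s_n(x))$ is asymptotically equicontinuous on $K$.

For fixed $x$, this quantity vanishes on $A_n$ unless $\xi_i(I(x,bq_n))>2aq_nM_n$ for some $i$. That event has probability $O(nM_n^{-p})=o(1)$. Therefore $\|R_n(s_n(\cdot))\|_K=o_P(1)$. But on $A_n$,
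$$R_n(s_n(x))\ge\frac{\max_i\xi_i(I(x,aq_n))}{2bq_n\sqrt n}-\frac1{\log n}.$$
This proves (2) with the radius $aq_n$ in place of $q_n$. To obtain (2), apply this to a slightly larger interval than $K$, and cover each $I(x,q_n)$ by a bounded number of intervals of radius $aq_n$. ∎

PROOF OF THEOREM 4. (a) For $p=2$ this is Theorem 2. For $p>2$ we verify (2). If $k_n/\sqrt n\to\infty$, then $J_n(K)\le1/(q_n\sqrt n)\to0$.

Let $p\ge3$ and put $z=\epsilon\sqrt n/4$. If $\xi(I(x,q_n))>\epsilon q_n\sqrt n$ for some $x\in K$, then $\int_{K'}\ell\,\mathbb I_{\{\ell>z\}}\ge2q_nz$. Hence $\int_{K'}\ell^p\mathbb I_{\{\ell>z\}}\ge2q_nz^p$. By Markov's inequality and (A.1),
$$P(J_n(K)>\epsilon)\le\frac{n}{2q_nz^p}E\int_{K'}\ell^p\mathbb I_{\{\ell>z\}}=o\big(n^{2-p/2}/k_n\big)\to0 .$$

(b) *Construction.* Take positive numbers $\pi_j,m_j,w_j$, $j\ge1$, with $\sum_j\pi_j\le1/2$, $m_j\le1/2$ and $w_j\le1/8$. A curve has type $j\ge1$ with probability $\pi_j$, and type $0$ otherwise. Let $V,V'$ be uniform on $[0,1]$, independent of each other and of the type. Define a random probability density on $[0,1]$ by $\ell=1$ for type $0$, and by
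$$\ell(x)=1-m_j+\frac{m_j}{w_j}\,\mathbb I_{\{x\in[V,V+w_j]\bmod1\}}\quad\text{for type }j.$$
Its quantile function $Q$ is continuous, because $\ell\ge1/2$. Put
$$X(t)=Q\big(2\operatorname{dist}(t/|T|+V',\mathbb Z)\big).$$
This process is continuous and strictly stationary, and $\xi$ has density $\ell$. Given any type, $\ell(x)$ has mean $1$. So $f=1$ on $(0,1)$, and $f_n=1$ on $K=[1/4,3/4]$ for large $n$.

Condition (M$_p$) holds if
$$\sum_j\pi_jm_j^pw_j^{1-p}<\infty.\tag{A.6}$$
Let $W_j^\circ$ be independent Brownian bridges, extended periodically. Then $\ell$ has the covariance of
$$G(x)=\sum_j\sqrt{\pi_j}\,\frac{m_j}{w_j}\big(W_j^\circ(x)-W_j^\circ(x-w_j)\big).$$
The usual modulus bound is $E\sup_x|W^\circ(x)-W^\circ(x-w)|\le C\sqrt{w\log(1/w)}$. So the series converges uniformly almost surely, and (D) holds with $B(x)=\int_0^xG$, provided that
$$\sum_j\big(\pi_jm_j^2w_j^{-1}\log(1/w_j)\big)^{1/2}<\infty.\tag{A.7}$$

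*The case $p>2$.* If (C$_p$) fails, then along a subsequence $q_n\sqrt n\le C_0$ and $q_nn^{p/2-1}\to0$. For $n=n_j$ in this subsequence, set
$$w_j=q_n,\qquad m_j=\frac{q_n\sqrt n}{2C_0},\qquad \pi_j=\frac1n.$$
The terms of (A.6) and (A.7) are constant multiples of $q_nn^{p/2-1}$ and $(q_n\log(1/q_n))^{1/2}$. All requirements therefore hold if $n_j$ grows fast enough.

For $n=n_j$, with probability at least $1-e^{-1/2}$ some curve has type $j$ and $V\in K$. In that event $J_n(K)\ge1/(2C_0)$. So (2) fails, and $\{Z_n\}$ is not tight by Theorems 2 and 3.

*The case $p=2$.* Put $\lambda_n=\max(1,q_n\sqrt n)$ and $\delta_n=\lambda_n/\log n$. If (C$_2$) fails, then $\delta_n\to0$ along a subsequence. For $n=n_j$ in it, set
$$w_j=\frac{q_n}8,\qquad m_j=\frac{q_n\sqrt n}{2\lambda_n},\qquad\pi_j=\frac{\delta_n^2\lambda_n}{nq_n}\le\delta_n^2 .$$
Then $\pi_jm_j^2/w_j=2\delta_n/\log n$ and $1/w_j\le8n$. Again all requirements hold if $n_j$ grows fast enough. From now on $n=n_j$.

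Place $\lfloor1/(2w_j)\rfloor$ disjoint cells of length $w_j$ in $K$. For large $j$ there are at least $\sqrt n/\log n$ of them. For each cell, count the curves of type $j$ whose $V$ falls in it. Each count is binomial with mean $\mu_n=\delta_n^3(\log n)/8$.

Let $L=\lceil\sqrt{\delta_n}\log n\rceil$. Since $\delta_n\ge1/\log n$, we have
$$L\log(L/\mu_n)=O\big(\sqrt{\delta_n}\log(1/\delta_n)\log n\big)=o(\log n).$$
A given count therefore equals $L$ with probability at least $(\mu_n/L)^Le^{-2\mu_n}=n^{-o(1)}$. For multinomial counts, the probability that all are below $L$ is at most the product of the individual probabilities [13]. So, with probability tending to one, some cell has count at least $L$. Let $x$ be the center of the first such cell.

Fix $z>0$, and let $I$ be the closed interval with center $x$ and length $q_n/(1+z/\sqrt n)$. For large $j$ it contains $[V,V+w_j]$ for every $V$ in the cell. If $N$ curves have type $j$, then
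$$\sum_{i\text{ of type }j}\Big(\frac{\xi_i(I)}{|I|}-1\Big)\ge\frac{Lm_j}{q_n}-Nm_j\ge\frac{\sqrt n}{2\sqrt{\delta_n}}-Nm_j ,$$
and $E(Nm_j)=\delta_n^2\sqrt n/2$.

Condition on which curves have type $j$ and on their values of $V$. This fixes $I$. For the remaining curves, the variables $\xi_i(I)/|I|-1$ are conditionally independent and centered, with variances bounded by a constant by (A.6). Their sum is $O_P(\sqrt n)$. Hence
$$\sqrt n\Big(\frac{\bar\xi_n(I)}{|I|}-1\Big)\ge\frac1{2\sqrt{\delta_n}}-O_P(1).$$
With probability tending to one the left side exceeds $z$. Then $\bar\xi_n(I)\ge q_n$, so $H_n(x)\le|I|/2$ and $Z_n(x)\ge z$. Since $z$ is arbitrary, $\|Z_{n_j}\|_K\to\infty$ in probability. ∎

PROOF OF THEOREM 5. The preceding proofs give $P(A_n)\to1$, $\sup R_n=o_P(1)$ and $\|\hat f_n-f\|_K=o_P(1)$. Since $|\mathbb G_n^*Y_s-D_n^*(s)|\le R_n(s)$, uniformly on $K$ we have
$$Z_n^*(x)=D_n^*(s_n(x))-f(x)\,\mathbb G_n^*1+o_P(1).$$
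By Lemma 9(iii), $Z_n^*$ is asymptotically equicontinuous and, for fixed $x$,
$$Z_n^*(x)=\mathbb G_n^*\big(Y_{(x,aq_n)}-f(x)\big)+o_P(1).$$

The families $Y_s$ and $W_s$ have the same second moments. So, as $r\to0$, $Y_{(x,r)}$ converges in $L^2$ to a variable $Y_x$ with mean $f(x)$, and $(Y_x)$ has the covariance of $G$. Thus $Z_n^*(x)=\mathbb G_n^*(Y_x-f(x))+o_P(1)$.

By the conditional multiplier central limit theorem [19, Lemma 2.9.5], the finite-dimensional laws of $\mathbb G_n^*(Y_x-f(x))$ given the data converge almost surely to those of $G$. Approximating $K$ by finite grids and using equicontinuity, we get
$$E\big[\phi(\|Z_n^*\|_K)\mid X_1,\dots,X_n\big]\to E\phi(\|G\|_K)\quad\text{in probability}$$
for every bounded Lipschitz $\phi$.

The supremum norm of a nonzero centered continuous Gaussian process on $K$ has a continuous distribution function, strictly increasing on $[0,\infty)$ [5]. So $c_n$ converges in probability to the $(1-\alpha)$-quantile of $\|G\|_K$. Theorem 4(a) and Remark 1 finish the proof. ∎

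PROOF OF THEOREM 6. Let $\Pi$ be the law of $\rho(s,t)$ for $(s,t)$ uniform on $T^2$. Put $\kappa_u(v)=u^2v^{-1/2}(v+u^2)^{-1}$, so that $\psi(u)^2=\int\kappa_u(1-\rho)\,d\Pi$.

Every power of $\rho$ is a covariance, so all moments of $\Pi$ are nonnegative. Hence $\int e^{-\lambda(1+\rho)}d\Pi\le\int e^{-\lambda(1-\rho)}d\Pi$ for $\lambda\ge0$. The functions $v^{-1/2}$ and $\kappa_u(v)$ are completely monotone, and so are mixtures of decreasing exponentials. For either function $g$ it follows that
$$\int g(1-|\rho|)\,d\Pi\le2\int g(1-\rho)\,d\Pi.\tag{A.8}$$

Both (3) and (D) imply $\int(1-\rho)^{-1/2}d\Pi<\infty$. For (3) this is immediate. For (D), apply (M$_2$) and Fatou's lemma to $EY_{(0,r)}^2$ as $r\to0$. We may therefore assume that this integral is finite.

Let $\varphi_\rho$ be the standard bivariate normal density with correlation $\rho$. Rotating the coordinates gives
$$\varphi_\rho\le C(1-|\rho|)^{-1/2},\qquad|\partial_1\partial_2\varphi_\rho|\le C(1-|\rho|)^{-3/2}.\tag{A.9}$$
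By (A.8) and dominated convergence, $\Lambda=\int\varphi_\rho\,d\Pi$ is continuous, and $\Lambda(x,y)=\Gamma(x,y)+f(x)f(y)$. Adding an independent term $\zeta f$ does not affect continuity of a process. So, by Remark 2, (D) holds if and only if the centered Gaussian process $W$ with covariance $\Lambda$ has a continuous version.

Put $u=|x-y|$ and
$$\Delta_\rho=\varphi_\rho(x,x)+\varphi_\rho(y,y)-2\varphi_\rho(x,y)=\int_x^y\int_x^y\partial_1\partial_2\varphi_\rho .$$
Then $E(W(x)-W(y))^2=\int\Delta_\rho\,d\Pi$. By (A.9), $|\Delta_\rho|\le C\kappa_u(1-|\rho|)$, so (A.8) gives
$$E(W(x)-W(y))^2\le C\psi(u)^2.\tag{A.10}$$

For the reverse bound, let $x,y\in[1,2]$. With $e_\rho(z)=\exp(-z^2/(1+\rho))$ and $z=(x+y)/2$,
$$2\pi\sqrt{1-\rho^2}\,\Delta_\rho=e_\rho(x)+e_\rho(y)-2e_\rho(z)+2e_\rho(z)\big(1-e^{-u^2/(4(1-\rho))}\big).$$
For $0\le\rho<1$ this yields
$$\Delta_\rho\ge c\,\kappa_u(1-\rho)-Cu^2(1-\rho)^{-1/2}.$$
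The same inequality holds for $-1<\rho<0$. Indeed, $\partial_1\partial_2\varphi_\rho$ is then bounded on $[1,2]^2$ uniformly in $\rho$, and $\kappa_u(1-\rho)\le u^2$. Integrating,
$$\psi(u)^2\le C\big(E(W(x)-W(y))^2+u^2\big),\qquad x,y\in[1,2].\tag{A.11}$$

Let $V$ be the stationary centered Gaussian process with covariance $\int(1-\rho)^{-1/2}e^{-u^2/(1-\rho)}d\Pi$ at lag $u$. Its increment variance is increasing in $u$ and comparable to $\psi(u)^2$. For a stationary Gaussian process whose increments have monotone standard deviation $\sigma(u)$, continuity is equivalent to (3) with $\sigma$ in place of $\psi$ [14]. So $V$ has a continuous version if and only if (3) holds.

Finally, on a compact interval, a centered Gaussian process has a continuous version if its increment variances are dominated by those of a continuous one [15]. By (A.10), continuity of $V$ implies that of $W$. Conversely, if $W$ is continuous, so is $W(x)+\zeta'x$ for an independent standard normal $\zeta'$. By (A.11), $V$ is then continuous on $[1,2]$, and hence everywhere by stationarity. The last assertion of the theorem follows from Theorem 2. ∎
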